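# The optimal rate of isotropic random-walk Metropolis in high dimension for mixtures of spherical heavy-tailed modes

Claude

*Autonomous unpublished manuscript*

## Abstract

For a unimodal normal scale mixture in dimension $d$, such as the Student $t$-distribution, Kamatani showed that the Gaussian random-walk Metropolis (RWM) algorithm has rate $d^2$ and that no increment distribution improves the exponent. He left open whether heavy-tailed increments help when there are several modes. We answer this for mixtures, with fixed weights, of a fixed number of translates of one spherical normal scale mixture with tail index $\nu$. Let $R$ be the diameter of the set of centres and let $L=2+R/\sqrt{\log d}$. Among rotationally symmetric increments, the optimal rate of weak consistency of the stationary chain is exactly $d^2L^{\nu}$. Under the usual scaling, Gaussian increments have rate $d^2L^{\nu+2}$, and Student increments with $\eta<2$ degrees of freedom have rate $d^2L^{\nu+\eta}$. If $L\to\infty$, no mixture of boundedly many isotropic Gaussian increments is optimal. For an equal mixture of two standard Gaussians centred at $\pm\mu$, with $\|\mu\|=\beta\sqrt d$, the usual Gaussian increment is optimal in the same class if $\beta<1$ and exponentially suboptimal if $\beta>1$. The lower bounds extend to arbitrary symmetric increments for most orientations of the centres.

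**Keywords:** Markov chain; Monte Carlo; Consistency; Multi-modality; Dirichlet form

## 1 Introduction

The user of the random-walk Metropolis (RWM) algorithm has one choice to make, a symmetric distribution for the increments. The normal distribution is the default. It is common advice to use a heavy-tailed distribution instead when the target has heavy tails or several modes.

In fixed dimension this advice has theoretical support. Jarner and Roberts [2007] showed that heavy-tailed increments improve the polynomial rate of convergence for heavy-tailed targets. Guan and Krone [2007] showed that occasional heavy-tailed jumps can turn slow mixing between modes into fast mixing.

The picture changes when the dimension $d$ grows. For smooth product targets the Gaussian RWM algorithm needs order $d$ iterations [Roberts et al., 1997]. For normal scale mixtures, Kamatani [2014] proved that its rate is $d^2$ and that no symmetric increment distribution attains $d^{2-\epsilon}$; see also Kamatani [2020]. These targets are unimodal. In Section 3.3 of the 2014 paper, Kamatani suggested that heavy-tailed increments might be better for multi-modal targets, and expected a proof to be difficult. There is also a reason to doubt the suggestion: in high dimension, a long jump in a random direction almost never finds another mode.

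Later work gives explicit convergence bounds for log-concave targets [Andrieu et al., 2024], heavy-tailed targets [Andrieu et al., 2023] and mixture targets [Qin, 2026]. Random step sizes are studied by Grazzi et al. [2026]. To our knowledge, the best high-dimensional rate over all rotationally symmetric increments has not been determined for heavy-tailed multi-modal targets.

We determine it for finite mixtures, with fixed weights, of translates of a spherical normal scale mixture with tail index $\nu$ (Assumption 1). Let $R_d$ be the diameter of the set of centres, on which we put no restriction, and let $L_d=2+R_d/\sqrt{\log d}$. The rates are as follows, with $l>0$ fixed.

| Increment distribution | Exact rate |
|---|---|
| $N_d(0,l^2I_d/d)$ | $d^2L_d^{\nu+2}$ |
| Student with $\eta<2$ degrees of freedom and scale matrix $l^2I_d/d$ | $d^2L_d^{\nu+\eta}$ |
| Best rotationally symmetric distribution | $d^2L_d^{\nu}$ |

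So the optimality of the Gaussian increment extends exactly as far as $R_d=O(\sqrt{\log d})$. If two centres differ by a constant in every coordinate, it loses a factor $d/\log d$. The gain does not come from jumps between the centres. The chain changes mode by travelling far into the tail, where the components overlap, and long increments speed up that journey. For two Gaussian components there is no such route, and long increments help only beyond a sharp threshold on the separation.

Our upper bounds decompose the Dirichlet form over the mixture components, an idea due to Madras and Randall [2002] and developed by Ge et al. [2018] and Qin [2026]. Our lower bounds use test functions, as in the capacity estimates of metastability theory [Bovier and den Hollander, 2015]. They also use Kamatani's observation that a proposal can reduce the radius only slightly, however long it is.

Section 2 describes the setting, Section 3 states the results, and Section 4 proves them. A criterion for consistency is proved in Appendix A.

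We write $\phi_d$ for the density of $N_d(0,I_d)$ and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change from line to line and never depend on $d$ or on the centres. The notation $a\asymp b$ means $cb\le a\le Cb$. Estimates are for all sufficiently large $d$, and we often drop the index $d$.

## 2 Multi-modal targets and consistency

### 2.1 Assumption for the target distribution

Fix $K\ge2$, positive weights $\omega_1,\dots,\omega_K$ with sum one, and a probability measure $Q$ on $(0,\infty)$. For each $d$, let $\mu_1,\dots,\mu_K\in\mathbb R^d$ be arbitrary points, not necessarily distinct. The target $P_d$, with density $p_d$, is the law of

$$X=\mu_J+\Theta G,\qquad \mathbb P(J=j)=\omega_j,\quad \Theta\sim Q,\quad G\sim N_d(0,I_d), \tag{2.1}$$

where $J,\Theta,G$ are independent. Put

$$R_d=\max_{i,j}\|\mu_i-\mu_j\|,\qquad L_d=2+\frac{R_d}{\sqrt{\log d}}.$$

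Gaussian modes correspond to $Q=\delta_1$. For heavy-tailed modes we assume the following.

**Assumption 1.** $Q$ has a continuous, strictly positive density $q$ on $(0,\infty)$. For some $\nu>0$, we have $q(\theta)\le C\theta^{-\nu-1}$ for all $\theta>0$ and $q(\theta)\ge c\theta^{-\nu-1}$ for all $\theta\ge1$.

**Example 1** (Student $t$-distribution). With $\nu$ degrees of freedom, $q(\theta)\propto\theta^{-\nu-1}e^{-\nu/(2\theta^2)}$.

**Example 2** (Stable distribution). For the rotationally symmetric $\alpha$-stable law, $0<\alpha<2$, the variable $\Theta^2$ is one-sided $\alpha/2$-stable. Assumption 1 holds with $\nu=\alpha$ [Sato, 1999, Section 14].

### 2.2 The Dirichlet form

An increment distribution is a probability measure $S_d\ne\delta_0$ on $\mathbb R^d$ with $S_d(A)=S_d(-A)$. The chain $\mathrm{RWM}(P_d,S_d)$ starts from $X_0\sim P_d$. From $x$ it proposes $x+W$, with $W\sim S_d$, and accepts with probability $\min\{1,p_d(x+W)/p_d(x)\}$. It is reversible, with Dirichlet form

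$$\mathcal E(u)=\tfrac12\mathbb E(u(X_1)-u(X_0))^2=\tfrac12\iint (u(x+w)-u(x))^2\min\{p_d(x),p_d(x+w)\}\,dx\,S_d(dw). \tag{2.2}$$

This is linear in $S_d$. A minimum of mixtures is at least the mixture of the minima, so $\mathcal E(u)$ is at least the average of the Dirichlet forms of the Gaussian components in (2.1). For those we use the Gaussian case of Theorem 1 of Andrieu et al. [2024].

**Lemma 2.1.** There is a universal $c_0>0$ such that, for the target $N_d(\mu,\theta^2I_d)$ and the increment distribution $N_d(0,s^2I_d/d)$,

$$\mathcal E(u)\ge \frac{c_0}{d}\,\frac{s^2}{\theta^2}\,e^{-2s^2/\theta^2}\operatorname{Var}(u).$$

In the other direction, let $r$ be any measurable real function and let $X\sim P_d$ be independent of $W$. The pair $(X_0,X_1)$ is exchangeable, and $X_1$ is either $X_0$ or the proposal. Hence

$$\mathcal E(u)\le \mathbb E\big[(u(X+W)-u(X))^2;\ r(X+W)\le r(X)\big]. \tag{2.3}$$

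### 2.3 Weak consistency

**Definition 1.** $\mathrm{RWM}(P_d,S_d)$ is *weakly consistent with rate* $T_d\ge1$ if

$$\frac1{M_d}\sum_{m=0}^{M_d-1}g_d(X_m)-P_d(g_d)=o_{\mathbb P}(1) \tag{2.4}$$

for all measurable $g_d:\mathbb R^d\to[-1,1]$ and all integers $M_d$ with $M_d/T_d\to\infty$. It *needs $\tau_d$ iterations* if every such rate satisfies $\liminf T_d/\tau_d>0$. It has *exact rate* $\tau_d$ if, in addition, $\tau_d$ is a rate.

Kamatani [2014] takes $g_d$ to be a fixed continuous function of finitely many coordinates. Such functions cannot distinguish centres whose difference is spread thinly over all coordinates, so we allow all bounded functions. This strengthens the upper bounds. Each lower bound below uses only a function $g_d$ of a single linear functional.

**Lemma 2.2.** Let $u_d,g_d$ denote measurable functions with values in $[-1,1]$, and take variances and covariances under $P_d$.

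1. If every sequence with $T_d\mathcal E(u_d)\to0$ satisfies $\operatorname{Var}(u_d)\to0$, then $T_d$ is a rate.
2. If $\mathcal E(u_d)\le C/\tau_d$ and $\operatorname{Cov}(u_d,g_d)\ge c$, then the chain needs $\tau_d$ iterations. Only (2.4) for this $g_d$ is used.

An increment distribution that charges the vectors $\mu_i-\mu_j$ moves directly between the modes. To treat users who do not know these vectors, we rotate the target. For an orthogonal matrix $O$, let $OP_d$ be the law of $OX$.

**Definition 2.** A lower bound holds *for most orientations* if, for every $\delta>0$, there are sets $\mathcal O_d$ of orthogonal matrices, of Haar probability at least $1-\delta$, such that it holds for $\mathrm{RWM}(O_dP_d,S_d)$ whenever $O_d\in\mathcal O_d$ for all $d$.

If $S_d$ is rotationally symmetric, the orientation is irrelevant and such a bound holds for $P_d$ itself.

## 3 Main results

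### 3.1 Weak consistency for Gaussian modes

In this subsection $P_d=\frac12N_d(\mu,I_d)+\frac12N_d(-\mu,I_d)$ and $b_d=\|\mu\|\ge1$.

**Proposition 3.1.** If $b_d=O(\sqrt d)$ and $S_d=N_d(0,l^2I_d/d)$ with $l>0$ fixed, the exact rate is $d\,e^{b_d^2/2}/b_d$.

Although this rate can be exponential in $d$, it cannot be improved below the threshold $b_d=\sqrt d$.

**Theorem 3.1.** Suppose that $\limsup b_d/\sqrt d<1$. For any increment distributions $S_d$, the chain needs $d\,e^{b_d^2/2}/b_d$ iterations for most orientations. In particular, $N_d(0,l^2I_d/d)$ is rate optimal among rotationally symmetric increment distributions.

Above the threshold, long jumps help, but the rate remains exponential.

**Theorem 3.2.** Let $b_d=\beta\sqrt d$ with $\beta>1$, and let $\epsilon\in(0,1)$. For any $S_d$, the chain needs $(e\beta^2)^{(1-\epsilon)d/2}$ iterations for most orientations. For

$$S_d=\tfrac12N_d(0,I_d/d)+\tfrac12N_d\big(0,4(\beta^2-1)I_d\big)$$

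it is weakly consistent with rate $(e\beta^2)^{(1+\epsilon)d/2}$.

Since $e\beta^2<e^{\beta^2}$, this improves exponentially on Proposition 3.1.

### 3.2 Weak consistency for heavy-tailed modes

In this subsection $P_d$ is given by (2.1). For a function $D$, put

$$\mathcal T_d(D)=d^2\int_1^{L_d}\frac{\theta^{\nu-1}}{D(\theta)}\,d\theta .$$

Here $D(\theta)$ will measure the efficiency of the increments at scale $\theta$. The upper bound concerns increments with a random step size $\sigma$:

$$W=\sigma Z/\sqrt d,\qquad Z\sim N_d(0,I_d),\quad \sigma>0\text{ independent of }Z. \tag{3.1}$$

The law of $\sigma$ may depend on $d$.

**Proposition 3.2.** Let Assumption 1 hold, let $W$ be as in (3.1), and fix $a\ge1$. Set $\underline D_d(\theta)=\theta^{-2}\mathbb E[\sigma^2;\sigma\le a\theta]$. If $\mathcal T_d(\underline D_d)$ is finite, it is a rate of weak consistency.

The lower bound concerns all increments.

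**Proposition 3.3.** Let Assumption 1 hold, let $S_d$ be arbitrary, and fix $\kappa\ge2$. Set

$$\psi(s)=\min\{s^2,s^{-\kappa}\},\qquad \overline D_d(\theta)=\mathbb E\,\psi(\|W\|/\theta).$$

Then the chain needs $\mathcal T_d(\overline D_d)$ iterations for most orientations.

Optimising these bounds gives our main result.

**Theorem 3.3.** Under Assumption 1, for any centres and any $S_d$, the chain needs $d^2L_d^{\nu}$ iterations for most orientations. This rate is attained, for every orientation, by (3.1) with

$$\mathbb P(\sigma\le s)=(s/L_d)^{\nu/2},\qquad 0\le s\le L_d .$$

Hence $d^2L_d^\nu$ is the optimal rate among rotationally symmetric increment distributions.

This choice uses $\nu$ and the order of $L_d$. The next theorem treats step sizes that use neither. It covers Gaussian and Student increments, and shows that a very heavy tail loses only a logarithmic factor.

**Theorem 3.4.** Let Assumption 1 hold and let $W$ be as in (3.1), with the law of $\sigma$ independent of $d$.

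1. If $\mathbb E\sigma^2<\infty$, the exact rate is $d^2L_d^{\nu+2}$.
2. If $s^\eta\,\mathbb P(\sigma>s)$ has a positive finite limit as $s\to\infty$, with $0<\eta<2$, the exact rate is $d^2L_d^{\nu+\eta}$.
3. If $\mathbb P(\sigma>s)=(\log s)^{-\epsilon}$ for $s\ge e$, with $\epsilon>0$, the exact rate is $d^2L_d^{\nu}(\log L_d)^{1+\epsilon}$.

When $L_d\to\infty$, neither tuning a Gaussian increment nor mixing boundedly many step sizes closes the gap. Define

$$\nu_k=\frac{\nu}{1-\left(\frac{2}{\nu+2}\right)^k},\qquad\text{so that}\quad \nu+2=\nu_1>\nu_2>\dots>\nu .$$

**Theorem 3.5.** Let Assumption 1 hold and let $\epsilon>0$.

1. If $S_d=N_d(0,\Sigma_d)$, with arbitrary covariance, the chain needs $d^2L_d^{\nu+2-\epsilon}$ iterations for most orientations.
2. Fix $k$. If $\sigma$ in (3.1) takes at most $k$ values, with values and probabilities that may depend on $d$, the chain needs $d^2L_d^{\nu_k-\epsilon}$ iterations. Some such $\sigma$ has rate $d^2L_d^{\nu_k}$.

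Finally, we locate the changes of mode.

**Proposition 3.4.** Let Assumption 1 hold, let $R_d\ge\sqrt{\log d}$, and let $S_d$ be rotationally symmetric. There is a hyperplane, with centres on both sides, that has the following property for every $A\ge1$ and some $c=c(A)>0$. With probability tending to one, each of the first $d^AL_d^\nu$ steps that crosses the hyperplane starts and ends at distance at least $cR_d\sqrt{d/\log d}$ from every centre.

### 3.3 Discussion

- The scale $\Theta$ acts like the temperature in simulated tempering. With a suitable step size, moving at a fixed scale takes $d$ iterations, while doubling the scale takes $d^2$. An overlap of order $1/d$ between components therefore costs nothing extra. It occurs at scales of order $R_d/\sqrt{\log d}$, which explains the logarithm in $L_d$.

- When all centres are at the origin, Theorem 3.3 gives the lower bound $d^2$ for every increment distribution, in the sense of Definition 1 and without the $\epsilon$ of Kamatani [2014]. This special case agrees with the energy bound of Caracciolo et al. [1994]. The new feature here is the dependence on $L_d$.

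- The exceptional orientations cannot be removed. Mix $N_d(0,I_d/d)$ equally with the uniform distribution on the vectors $\mu_i-\mu_j$. In the notation of Section 4.3, (2.2) and Jensen's inequality give $\mathcal E(u)\ge c\int(\bar u_i-\bar u_j)^2dQ$. The proof there then needs only scales in $[\delta,1/\delta]$ and gives the rate $d^2$.

- We have assumed a stationary start, a fixed number of modes, and a common spherical shape and tail. We do not identify optimal constants. Theorems 3.2 and 3.5 determine exponents only, and the optimal rate at $b_d=\sqrt d$ is not determined.

## 4 Proofs

All lower bounds use the following reduction. We construct $u$ and $g$ with $\operatorname{Cov}(u,g)\ge c$, and a function $\mathcal B\ge0$ such that $\mathcal E(u)\le\mathbb E\mathcal B(W)$ for every increment distribution. For the target $OP_d$ and the function $u\circ O^{-1}$, the bound becomes $\mathbb E\mathcal B(O^{-1}W)$. If $O$ is Haar distributed, then $O^{-1}W$ is rotationally symmetric and has the same length as $W$. By Markov's inequality in $O$ and Lemma 2.2, it suffices to prove $\mathbb E\mathcal B(W)\le C/\tau_d$ for rotationally symmetric $W$.

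### 4.1 Proof of Proposition 3.1 and Theorem 3.1

Write $x=(z,x')$, where $z=\langle x,\mu\rangle/b$ and $x'\in\mu^\perp$, and similarly $w=(w_z,w')$. Then

$$p_d(x)=f(z)\phi_{d-1}(x'),\qquad f(z)=e^{-b^2/2}\phi_1(z)\cosh(bz).$$

*Lower bounds.* Take $u(x)=g(x)=\chi(z)=\max\{-1,\min\{1,bz\}\}$. It has mean zero, and its variance is at least $1/2$ because $b\ge1$.

If $\chi(z)\ne\chi(z+w_z)$, the segment between these points meets $[-1/b,1/b]$, so $|z|+|z+w_z|\le|w_z|+2/b$. Also $z^2+(z+w_z)^2\ge w_z^2/2$. For such $z$,

$$\sqrt{f(z)f(z+w_z)}\le C\exp\big(-b^2/2+b|w_z|/2-w_z^2/8\big).$$

Moreover,

$$\int(\chi(z+w_z)-\chi(z))^2dz\le2bw_z^2,\qquad \int\sqrt{\phi_{d-1}(x')\phi_{d-1}(x'+w')}\,dx'=e^{-\|w'\|^2/8}.$$

Bounding the minimum in (2.2) by the geometric mean gives

$$\mathcal E(u)\le Cb\,e^{-b^2/2}\,\mathbb E\big[W_z^2\exp(b|W_z|/2-\|W\|^2/8)\big]. \tag{4.1}$$

In Proposition 3.1, $W_z\sim N(0,l^2/d)$ and $b=O(\sqrt d)$, so the expectation is at most $C/d$.

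For Theorem 3.1, let $W$ be uniform on the sphere of radius $s$. The even moments of $W_z$ are at most those of $N(0,s^2/d)$. Since $e^{|t|}\le2\cosh t$, the expectation in (4.1) is at most

$$\frac{2s^2}{d}\Big(1+\frac{b^2s^2}{4d}\Big)\exp\Big(-\frac{s^2}{8}\Big(1-\frac{b^2}{d}\Big)\Big)\le\frac Cd,$$

uniformly in $s$. This proves both lower bounds.

*Upper bound.* Let $S_d=N_d(0,l^2I_d/d)$. For bounded $u$, let $\bar u_\pm$ and $V_\pm$ be its mean and variance under $N_d(\pm\mu,I_d)$. By Section 2.2,

$$\operatorname{Var}(u)=\tfrac12(V_++V_-)+\tfrac14(\bar u_+-\bar u_-)^2,\qquad V_\pm\le Cd\,\mathcal E(u). \tag{4.2}$$

Let $\gamma$ and $\gamma'$ be the densities of $W_z$ and $W'$. The symmetric measure

$$\min\{\phi_{d-1}(x'),\phi_{d-1}(y')\}\,\gamma'(y'-x')\,dx'dy'$$

has mass $\mathbb E[2\Phi(-\|W'\|/2)]\ge c$. Its normalised marginal $\Gamma$ therefore has density at most $C\phi_{d-1}$. Put $v(z)=\int u(z,x')\Gamma(dx')$. A minimum of products is at least the product of the minima, so Jensen's inequality gives

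$$\mathcal E(u)\ge c\iint(v(y)-v(z))^2\min\{f(y),f(z)\}\,\gamma(y-z)\,dy\,dz .$$

Cut $[-b,b]$ into equal intervals of length $\delta\in[\frac12d^{-1/2},d^{-1/2}]$. Let $v_i$ be the average of $v$ on the $i$-th interval and $z_i$ its right endpoint. On $[-b,b]$ we have $|(\log f)'|\le b\le C/\delta$, and on $[-2\delta,2\delta]$ we have $\gamma\ge c/\delta$. Hence

$$\mathcal E(u)\ge c\sum_i\delta f(z_i)(v_{i+1}-v_i)^2.$$

By the Cauchy–Schwarz inequality and $f(z)\ge\frac12\phi_1(b-|z|)$,

$$\max_{i,j}(v_i-v_j)^2\le Cd\,\mathcal E(u)\int_{-b}^b\frac{dz}{f(z)}\le C\,\frac{d\,e^{b^2/2}}{b}\,\mathcal E(u).$$

The intervals contained in $[b-1,b]$ have total length at least $1/2$. The product of the uniform law on their union with $\Gamma$ has density at most $C$ with respect to $N_d(\mu,I_d)$. So the average of the corresponding $v_i$ is within $C\sqrt{V_+}$ of $\bar u_+$. The same holds at the other end.

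With (4.2), this gives $\operatorname{Var}(u)\le Cd\,e^{b^2/2}b^{-1}\mathcal E(u)$. Lemma 2.2 completes the proof. $\square$

### 4.2 Proof of Theorem 3.2

*Lower bound.* Let $W$ be uniform on the sphere of radius $s$, and write $|W_z|=st$. Then

$$-\frac{b^2}2+\frac{bst}2-\frac{s^2}8=-\frac{b^2(1-t^2)}2-\frac{(s-2bt)^2}8,\qquad s^2e^{-(s-2bt)^2/8}\le Cb^2 .$$

The density of $t$ on $[0,1]$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. So the right-hand side of (4.1) is at most

$$Cb^3\sqrt d\ \sup_{y>0}y^{(d-3)/2}e^{-b^2y/2}\le Cd^2(e\beta^2)^{-d/2},$$

uniformly in $s$.

*Upper bound.* For the stated $S_d$, (4.2) holds because of the first component. Let $S'=N_d(0,4(\beta^2-1)I_d)$ and consider the measure

$$\min\{\phi_d(x-\mu),\phi_d(x+w+\mu)\}\,dx\,S'(dw).$$

Its mass is $\lambda=\int2\Phi(-\|w+2\mu\|/2)\,S'(dw)$. Its images under $x$ and $x+w$ are bounded above by $N_d(\mu,I_d)$ and $N_d(-\mu,I_d)$, respectively. Split $\bar u_+-\bar u_-$ at $u(x)$ and $u(x+w)$, square, and integrate. This gives

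$$\lambda(\bar u_+-\bar u_-)^2\le3\big(V_++8\mathcal E(u)+V_-\big)\le Cd\,\mathcal E(u).$$

So $d/\lambda$ is a rate. For $\epsilon'>0$ and $t\ge0$ we have $\Phi(-t)\ge c\,e^{-(1+\epsilon')t^2/2}$. By Jensen's inequality,

$$\lambda\ge c\Big(\int e^{-\|w+2\mu\|^2/8}S'(dw)\Big)^{1+\epsilon'}=c\,(e\beta^2)^{-(1+\epsilon')d/2}.$$

Take $\epsilon'=\epsilon/2$. $\square$

### 4.3 Proof of Proposition 3.2

Let $|u|\le1$ and $T=\mathcal T_d(\underline D)$. Write $\bar u_j(\theta)$ and $V_j(\theta)$ for the mean and variance of $u$ under $N_d(\mu_j,\theta^2I_d)$. Fix $\delta\in(0,1/2)$, on which constants may depend. Put

$$\mathcal I=[\delta,L/\delta],\qquad D(\theta)=\underline D(\max\{\theta,2\}).$$

For $\theta\ge\delta$, the condition $\sigma\le a\max\{\theta,2\}$ implies $\sigma/\theta\le2a/\delta$. Section 2.2 and Assumption 1 therefore give

$$\mathcal E(u)\ge\frac cd\sum_j\int_{\mathcal I}V_j(\theta)D(\theta)\theta^{-\nu-1}d\theta .$$

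The function $\theta^2\underline D(\theta)$ is nondecreasing. Comparing $[\delta,2]$ with $[1,2]$, and $[L,L/\delta]$ with $[L/2,L]$, we obtain $d^2\int_{\mathcal I}\theta^{\nu-1}D(\theta)^{-1}d\theta\le CT$. Put $F(\theta)=\sum_j\sqrt{dV_j(\theta)}$. By the Cauchy–Schwarz inequality,

$$\Xi:=\int_{\mathcal I}F(\theta)\frac{d\theta}\theta\le C\sqrt{T\mathcal E(u)}. \tag{4.3}$$

*Changing the scale.* Differentiating the Gaussian density gives

$$\theta\bar u_j'(\theta)=\mathbb E\big[u(\mu_j+\theta G)(\|G\|^2-d)\big].$$

Since $\operatorname{Var}\|G\|^2=2d$, we have $|\theta\bar u_j'(\theta)|\le\sqrt2F(\theta)$. Thus each $\bar u_j$ oscillates by at most $\sqrt2\,\Xi$ on $\mathcal I$.

*Changing the centre.* Choose $\theta_*\in[L,2L]$ with $F(\theta_*)\le\Xi/\log2$. The minimum of the densities of $N_d(\mu_i,\theta_*^2I_d)$ and $N_d(\mu_j,\theta_*^2I_d)$ has mass

$$2\Phi\Big(-\frac{\|\mu_i-\mu_j\|}{2\theta_*}\Big)\ge2\Phi\big(-\tfrac12\sqrt{\log d}\big)\ge\frac1d.$$

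The triangle inequality in $L^2$ of this minimum gives $|\bar u_i(\theta_*)-\bar u_j(\theta_*)|\le F(\theta_*)$.

It follows that $|\bar u_j(\theta)-\bar u_1(\theta_*)|\le C\Xi$ for all $j$ and all $\theta\in\mathcal I$. Since $q(\theta)\le C/\theta$ on $\mathcal I$, we also have $\mathbb E[|u(X)-\bar u_J(\Theta)|;\Theta\in\mathcal I]\le C\Xi$. By (4.3),

$$\mathbb E|u(X)-\bar u_1(\theta_*)|\le C\sqrt{T\mathcal E(u)}+2Q\big([\delta,1/\delta]^c\big).$$

If $T\mathcal E(u_d)\to0$, let $d\to\infty$ and then $\delta\to0$. Since $|u_d|\le1$, we get $\operatorname{Var}(u_d)\to0$, and Lemma 2.2 applies. $\square$

### 4.4 Proof of Propositions 3.3 and 3.4

Let $X$ be as in (2.1), and let $W=\|W\|U$ be independent of $X$, where $U$ is uniform on the unit sphere and independent of $\|W\|$.

**The radius.** Choose a subspace $H$ of dimension $n=d-K$ orthogonal to all centres. In this subsection $x'$ denotes the projection of $x$ on $H$. Put

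$$r(x)=\|x'\|/\sqrt n,\qquad r_0=r(X),\qquad r_1=r(X+W).$$

Since $r_0=\Theta\|G'\|/\sqrt n$, Assumption 1 gives

$$\mathbb P(r_0\in d\theta)\le C\,\mathbb E\big[(\|G'\|/\sqrt n)^\nu\big]\,\theta^{-\nu-1}d\theta\le C\theta^{-\nu-1}d\theta\qquad(\theta>0). \tag{4.4}$$

Let $\zeta$ be the cosine of the angle between $G'$ and $U'$, and set

$$\xi=1+\frac{2\sqrt n\,|\zeta|}{\|U'\|\sqrt{1-\zeta^2}} .$$

The direction of $G'$ is uniform in $H$. Therefore $(\xi,U)$, $\|W\|$ and $(J,\Theta,\|G'\|,G-G')$ are mutually independent. The ratio $\zeta^2/(1-\zeta^2)$ is a ratio of independent $\chi^2_1$ and $\chi^2_{n-1}$ variables in law, and $\|U'\|^2\sim\mathrm{Beta}(n/2,K/2)$. So each fixed moment of $\xi$ is bounded for large $d$. The same holds for $\sqrt d\,|\langle U,\mathbf e\rangle|$, for any unit vector $\mathbf e$.

We claim that

$$r_1\le r_0\quad\Longrightarrow\quad\|W\|\le\xi r_1\quad\text{and}\quad r_0-r_1\le\xi\|W\|/n. \tag{4.5}$$

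Indeed, $\|X'+W'\|^2=\|X'\|^2+2\zeta\|X'\|\|W'\|+\|W'\|^2$. Completing the square, as in (4.9) of Kamatani [2014], gives $r_1\ge r_0\sqrt{1-\zeta^2}$. If $r_1\le r_0$, the same identity gives $\|W'\|\le2\sqrt n|\zeta|r_0$. These two facts prove the first inequality. The second follows from $\|X'+W'\|\ge\|X'\|+\zeta\|W'\|$.

We shall also use, for $j\ge2$ and $s\ge0$, the elementary bound

$$s^j\,1\{s\le\xi\}\le\xi^{j+\kappa}\psi(s). \tag{4.6}$$

**The hyperplane.** Suppose $R>0$. Let $\mathbf e$ be the direction between two centres at distance $R$; it is orthogonal to $H$. The $K$ numbers $\langle\mu_j,\mathbf e\rangle$ have a gap of length at least $R/K$. Let $z_0$ be its midpoint, and put

$$z(x)=\langle x,\mathbf e\rangle-z_0,\qquad\Delta=\frac R{6K},\qquad B=\{\Theta|\langle G,\mathbf e\rangle|>\Delta\}.$$

The numbers $z(\mu_j)$ take both signs and satisfy $|z(\mu_j)|\ge3\Delta$. Outside $B$ we have $|z(X)|\ge2\Delta$.

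For fixed $A\ge1$, put $\rho=\Delta/(4\sqrt{A\log d})$, so that $\rho\le\Delta$. Then

$$\mathbb P(B,\ r_0\le\rho)\le C\rho^{-\nu}d^{-A}. \tag{4.7}$$

To see this, first suppose $\Theta>2\rho$. Then $r_0\le\rho$ forces $\|G'\|\le\sqrt n/2$, so this case contributes at most $C\rho^{-\nu}e^{-cd}$. If $\Theta=\theta\le2\rho$, the conditional probability of $B$ is at most

$$e^{-\Delta^2/(2\theta^2)}\le d^{-A}e^{-(2\rho/\theta)^2}.$$

Integrating against $C\theta^{-\nu-1}d\theta$ proves (4.7).

**Lemma 4.1.** Let $D>0$ satisfy $D(\theta)\ge\mathbb E\psi(\|W\|/\theta)$ and

$$t^{-2}D(\theta)\le D(t\theta)\le t^\kappa D(\theta)\qquad(t\ge1,\ \theta>0). \tag{4.8}$$

There are $u,g:\mathbb R^d\to[0,1]$, depending only on $P_d$ and $D$, with $g$ a function of one linear functional, such that

$$\operatorname{Cov}(u,g)\ge c,\qquad\mathbb E\big[(u(X+W)-u(X))^2;\ r_1\le r_0\big]\le C/\mathcal T_d(D).$$

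The constants, and how large $d$ must be, depend only on $Q$, the weights and $\kappa$.

*Proof.* **Step 1: radial functions.** Fix $\theta>0$. If $r_1\le\theta\le r_0$, then (4.5) gives $\|W\|\le\xi\theta$ and $r_0\in[\theta,\theta+\xi\|W\|/n]$. Integrate over $r_0$ using (4.4), and then apply (4.6):

$$\mathbb E[r_0-r_1;\ r_1\le\theta\le r_0]\le\frac{C\theta^{-\nu-1}}{n^2}\,\mathbb E\big[\xi^2\|W\|^2;\ \|W\|\le\xi\theta\big]\le\frac C{d^2}\,\theta^{1-\nu}D(\theta).$$

Let $h$ be Lipschitz, with derivative $\dot h$. On $\{r_1\le r_0\}$ we have $(h(r_1)-h(r_0))^2\le(r_0-r_1)\int_{r_1}^{r_0}\dot h^2$. By Fubini's theorem,

$$\mathbb E\big[(h(r_1)-h(r_0))^2;\ r_1\le r_0\big]\le\frac C{d^2}\int_0^\infty \dot h(\theta)^2\,\theta^{1-\nu}D(\theta)\,d\theta. \tag{4.9}$$

For the rest of the proof take $A=1$, so that $\rho=R/(24K\sqrt{\log d})$.

**Step 2: the case $\rho<2$.** Here $L$ is bounded, so $\mathcal T_d(D)\asymp d^2/D(1)$ by (4.8). Choose a unit vector $\mathbf e_0\in H$ and take

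$$h(\theta)=\min\{1,(2-\theta)^+\},\qquad u=h\circ r,\qquad g(x)=1\{|\langle x,\mathbf e_0\rangle|\le1\}.$$

The required upper bound is (4.9). The covariance does not depend on the centres and converges to $\operatorname{Cov}(h(\Theta),2\Phi(1/\Theta)-1)$. This limit is positive, because $h$ is nonincreasing and nonconstant, the other function is strictly decreasing, and $q>0$.

**Step 3: the test function for $\rho\ge2$.** Now $\rho\le L\le25K\rho$. Put $I=\int_1^\rho\theta^{\nu-1}D(\theta)^{-1}d\theta$. By (4.8), $d^2I\asymp\mathcal T_d(D)$. Let $h=1$ on $[0,1]$, let $h=0$ on $[\rho,\infty)$, and put

$$h(s)=\frac1I\int_s^\rho\frac{\theta^{\nu-1}}{D(\theta)}\,d\theta\qquad(1\le s\le\rho).$$

Define

$$\chi(x)=\min\{1,z(x)^+/\Delta\},\qquad u(x)=h(r(x))\,\chi(x),\qquad g(x)=1\{z(x)>0\}.$$

Since $u$ vanishes where $g$ does, $\operatorname{Cov}(u,g)=\mathbb E[u(X)]\,\mathbb P(g(X)=0)$. The second factor is at least $\frac12\min_j\omega_j$. Also $u(X)=1$ whenever $z(\mu_J)>0$, $\langle G,\mathbf e\rangle\ge0$ and $r_0\le1$. These events are independent and their probabilities are bounded below. Hence $\operatorname{Cov}(u,g)\ge c$.

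Next,

$$|u(X+W)-u(X)|\le|h(r_1)-h(r_0)|+h(r_0)\,|\chi(X+W)-\chi(X)|.$$

By (4.9), the first term contributes at most $C/(d^2I)$. It remains to bound the second.

**Step 4: crossing the hyperplane.** Put $Y=|\langle W,\mathbf e\rangle|/\Delta$. The change in $\chi$ is at most $\min\{1,Y\}$, and it vanishes outside $B$ unless $Y>1$. Thus

$$(\chi(X+W)-\chi(X))^2\le Y^21_B+Y^{\nu+4}.$$

On $\{r_1\le r_0\}$ we have $\|W\|\le\xi r_0$. By (4.6), independence and $\rho\le\Delta$, for fixed $j\ge2$,

$$\mathbb E\big[Y^j1\{r_1\le r_0\}\mid r_0,1_B\big]\le Cd^{-j/2}(r_0/\rho)^jD(r_0).$$

The first inequality in (4.8) gives, for $0<s\le\rho$,

$$h(s)^2\le h(s)\le\frac1I\int_s^\rho\frac{\theta^{\nu-1}}{D(\theta)}\,d\theta\le\frac{\rho^{\nu+2}}{I\,s^2D(s)} .$$

Combining the last three displays,

$$\begin{aligned}
&\mathbb E\big[h(r_0)^2(\chi(X+W)-\chi(X))^2;\ r_1\le r_0\big]\\
&\qquad\le\frac{C\rho^\nu}I\Big(\frac1d\,\mathbb P(B,\ r_0\le\rho)+\frac1{d^2}\,\mathbb E\big[(r_0/\rho)^{\nu+2};\ r_0\le\rho\big]\Big).
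\end{aligned}$$

By (4.7) and (4.4), this is at most $C/(d^2I)$. $\square$

*Proof of Proposition 3.3.* The function $\overline D_d$ is positive, depends only on the law of $\|W\|$, and satisfies (4.8). Apply Lemma 4.1, inequality (2.3), and the reduction at the start of Section 4. $\square$

*Proof of Proposition 3.4.* Use the hyperplane $\{z=0\}$, and define $\rho$ with $A+1$ in place of $A$. Then $\rho\asymp R/\sqrt{\log d}\asymp L$. By reversibility, the probability that a given step crosses the hyperplane and has an endpoint with $r\le\rho/2$ is at most

$$2\,\mathbb P\big(z(X)z(X+W)\le0,\ r_1\le r_0,\ r_1\le\rho/2\big).$$

On this event, (4.5) gives $r_0\le r_1(1+\xi^2/n)$ and $\|W\|\le\xi r_0$. So one of the following occurs:

- $r_0>\rho$ and $\xi^2>n$;
- $r_0\le\rho$ and $B$ holds;
- $r_0\le\rho$ and $\xi\,|\langle U,\mathbf e\rangle|\,r_0/\rho>1$.

Each has probability at most $C\rho^{-\nu}d^{-A-1}$. For the second this is (4.7). For the others, use independence, (4.4), and Markov's inequality with exponent $2A+2+\nu$.

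A union bound over $d^AL^\nu$ steps gives total probability $O(1/d)$. Finally, $\|x-\mu_j\|\ge\sqrt n\,r(x)$ for all $x$ and $j$. $\square$

### 4.5 Proof of Theorems 3.3, 3.4 and 3.5

*Proof of Theorem 3.3.* For every increment distribution,

$$\int_0^\infty\overline D(\theta)\frac{d\theta}\theta\le\int_0^\infty\psi(s)\frac{ds}s=\frac12+\frac1\kappa\le1 .$$

By the Cauchy–Schwarz inequality and $L\ge2$,

$$\mathcal T_d(\overline D)\ge d^2\Big(\int_1^L\theta^{\nu/2-1}d\theta\Big)^2\ge c\,d^2L^\nu .$$

For the stated law of $\sigma$ and $a=1$, we have $\underline D(\theta)=\frac\nu{\nu+4}(\theta/L)^{\nu/2}$ on $[1,L]$. Hence $\mathcal T_d(\underline D)\le Cd^2L^\nu$. Apply Propositions 3.2 and 3.3. $\square$

*Proof of Theorem 3.4.* Since $\psi(ts)\le\max\{t^2,t^{-\kappa}\}\psi(s)$, increments of the form (3.1) satisfy

$$\overline D(\theta)\le C\,\mathbb E\psi(\sigma/\theta). \tag{4.10}$$

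Let $\theta\ge1$ and take $a$ to be a sufficiently large constant.

In case 1, $\overline D(\theta)\le C\theta^{-2}$ and $\underline D(\theta)\ge c\theta^{-2}$.

In case 2, $\overline D(\theta)\le C\,\mathbb E\min\{1,\sigma^2/\theta^2\}\le C\theta^{-\eta}$, and $\underline D(\theta)\ge\mathbb P(a\theta/2<\sigma\le a\theta)\ge c\theta^{-\eta}$.

In case 3, $\log\sigma$ has density $\epsilon t^{-1-\epsilon}$ on $[1,\infty)$, and $\psi(e^t)\le e^{-2|t|}$. So $\overline D(\theta)\le C(1+\log\theta)^{-1-\epsilon}$. The bound used in case 2 gives $\underline D(\theta)\ge c(1+\log\theta)^{-1-\epsilon}$.

In each case, integration shows that Propositions 3.2 and 3.3 both give the stated rate. $\square$

*Proof of Theorem 3.5, part 1.* Let $d'=\lfloor d/2\rfloor$, and let $l^2/d$ be the $d'$-th largest eigenvalue of $\Sigma_d$. Fix $\kappa\ge\max\{2,2(\nu+2)/\epsilon\}$. We choose an orthogonal projection $\pi$ of rank $d'$ and a function $D$.

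- If $l\le L^{\epsilon/2}$, project on eigenvectors of the $d'$ smallest eigenvalues. Then $\mathbb E\|\pi W\|^2\le l^2$, and we take $D(\theta)=L^\epsilon\theta^{-2}$.
- If $l>L^{\epsilon/2}$, project on eigenvectors of the $d'$ largest eigenvalues. Then $\mathbb E\|\pi W\|^{-\kappa}\le Cl^{-\kappa}$, and we take $D(\theta)=CL^{-\kappa\epsilon/2}\theta^\kappa$.

In both cases $D(\theta)\ge\mathbb E\psi(\|\pi W\|/\theta)$, and (4.8) holds.

The projection of $OP_d$ is a target of the form (2.1) in dimension $d'$, with centres $\pi O\mu_j$. With Haar probability tending to one, their diameter lies in $[R/2,R]$. On this event the projected target satisfies $\mathcal T_{d'}(D)\ge c\,d^2L^{\nu+2-\epsilon}$.

Haar measure is unchanged if $O$ is followed by an independent uniform orthogonal transformation of the range of $\pi$. Condition on $O$, and apply Lemma 4.1 and the reduction at the start of Section 4 to this second transformation. This is allowed because (2.3), applied to $u\circ\pi$ and $r\circ\pi$, involves only the projected target and increment. $\square$

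*Proof of Theorem 3.5, part 2.* Let $L^{y_1},\dots,L^{y_k}$ be the values of $\sigma$, and put $I=\mathcal T_d(\overline D)/d^2$. By (4.8), $I\ge c\theta^\nu/\overline D(\theta)$ for every $\theta\in[1,L]$. With (4.10), this gives

$$\max_j\psi(L^{y_j}/\theta)\ge\frac{\theta^\nu}{CI}\qquad(1\le\theta\le L).$$

Define $\gamma$ by $L^\gamma=CI$. Taking $\theta=1$ shows that $\gamma\ge0$. Writing $\theta=L^x$, we see that $[0,1]$ is covered by the $k$ closed intervals

$$\big\{x\in[0,1]:\ \max\{2(x-y_j),\ \kappa(y_j-x)\}\le\gamma-\nu x\big\}.$$

If the $j$-th interval is $[x_-,x_+]$, then $y_j\le x_-+\gamma/\kappa$ and $(\nu+2)x_+\le\gamma+2y_j$. With $\lambda=2/(\nu+2)$, it follows that

$$x_+\le\lambda x_-+\frac{\gamma(1+2/\kappa)}{\nu+2}.$$

Following the cover from $0$ to $1$ in at most $k$ steps gives $1\le\gamma(1+2/\kappa)(1-\lambda^k)/\nu$. Thus $\gamma\ge\nu_k/(1+2/\kappa)$. For large $\kappa$, Proposition 3.3 gives the lower bound.

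For the upper bound, put $x_j=(1-\lambda^j)/(1-\lambda^k)$, and let $\sigma$ be uniform on $\{L^{x_0},\dots,L^{x_{k-1}}\}$. On $[L^{x_{j-1}},L^{x_j}]$ we have $\underline D(\theta)\ge k^{-1}L^{2x_{j-1}}\theta^{-2}$. This interval contributes at most

$$Cd^2L^{(\nu+2)x_j-2x_{j-1}}=Cd^2L^{\nu_k}$$

to $\mathcal T_d(\underline D)$. Sum over $j$ and apply Proposition 3.2. $\square$

## A Proof of Lemma 2.2

Let $\Pi$ be the transition operator. It is self-adjoint on $L^2(P_d)$, and $\mathcal E(u)=\langle u,(1-\Pi)u\rangle$.

*Part 1.* Let $M/T_d\to\infty$ and $|g|\le1$. Put

$$\tilde g=\frac{g-P_d(g)}2,\qquad u=\frac1{M^2}\sum_{i,j=0}^{M-1}\Pi^{|i-j|}\tilde g.$$

Then $|u|\le1$. For each $i$, applying $1-\Pi$ to the sum over $j$ gives two telescoping sums. Hence $|(1-\Pi)u|\le4/M$ and $\mathcal E(u)\le4/M$. By assumption $\operatorname{Var}(u)\to0$, and so

$$\mathbb E\Big(\frac1M\sum_{m<M}\tilde g(X_m)\Big)^2=\operatorname{Cov}(\tilde g,u)\to0 .$$

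*Part 2.* Since $1-\lambda^m\le m(1-\lambda)$ on $[-1,1]$, the spectral theorem gives $\mathbb E(u(X_m)-u(X_0))^2\le2m\,\mathcal E(u)$. Put $\bar g=g-P_d(g)$. By stationarity,

$$\operatorname{Cov}(u,g)=\mathbb E\Big[\frac1M\sum_{m<M}u(X_m)\bar g(X_m)\Big]\le\mathbb E\Big|\frac1M\sum_{m<M}\bar g(X_m)\Big|+2\sqrt{2M\mathcal E(u)} .$$

Suppose that $T_d$ is a rate and $T_d/\tau_d\to0$ along a subsequence. Take $M_d=\lceil\sqrt{T_d\tau_d}\rceil$ on that subsequence and $M_d=\lceil dT_d\rceil$ elsewhere. Both terms on the right tend to zero along the subsequence, which contradicts $\operatorname{Cov}(u_d,g_d)\ge c$. $\square$
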